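# The Gain from Removing Crossing in Quantile and Probability Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated quantile or distribution function that is not monotone can be repaired by sorting or by isotonization. Neither repair increases the estimation error, and first-order theory cannot tell them apart. We compute what each repair gains. If the estimator locally has independent increments, sorting gains asymptotically at least 6/5 times as much as isotonization, whatever the positive slope of the target and the law of the noise. If the noise is locally Gaussian, sorting gains exactly twice as much. Both statements hold for smooth convex losses. We then construct a correction that never increases the $L^2$ error and asymptotically attains the largest gain compatible with that guarantee, assuming only a functional central limit theorem and a smooth target with positive slope. In the Gaussian case the gains of isotonization, sorting and the optimal correction are in the proportions $4:8:9$. The results apply to instrumental variable estimators of distributions, to distribution regression, and to quantile regression at high-leverage points. We also give a quantile regression design in which the ranking is reversed by an arbitrarily large factor.

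## 1. Introduction

Quantile and distribution functions fitted one index at a time often fail to be monotone. Two repairs are in common use. Rearrangement sorts the values of the fitted curve, and isotonization projects the curve on the monotone functions. Chernozhukov, Fernández-Val and Galichon (2010), henceforth CFG, showed that sorting never moves the curve away from the truth. They also showed that it leaves the limit law unchanged when the truth has positive slope. Isotonization has the same two properties (Robertson et al., 1988; Westling et al., 2020). These results do not say how much either repair gains, which gains more, or whether another repair improves on both.

This paper answers these questions. Violations of monotonicity occur in short windows, of some length $h_n$. We show that the reduction in squared error is $h_n^2$ times a constant determined by the behavior of the estimator inside one window. We then compare the constants of the two repairs and find the largest attainable one.

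Earlier comparisons for strictly increasing quantile and distribution functions rest on examples. CFG argued from a simulation and a two-point example that sorting should usually be preferred, because such functions are steep. Chernozhukov et al. (2009) observed that neither repair is best for every target and advised choosing according to beliefs about steepness. Wied (2024) found the two repairs similar in simulations, and Westling et al. (2020) and Van Dijcke and Wüthrich (2026) use isotonization.

The related theory addresses other settings. For flat targets the repairs already differ at first order (Jankowski and Wellner, 2009; Dette et al., 2026). Dette et al. (2006) and Anevski and Fougères (2019) give pointwise limit laws for rearranged smoothers, and Mammen (1991) compares two ways of combining smoothing with isotonization. In a footnote to their Remark 2, CFG suggest that a higher-order theory of rearrangement would have to proceed case by case.

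Our tools come from the fluctuation theory of random walks (Spitzer, 1956; Feller, 1971). There is also a link with Burgers' equation. For a linear target, isotonization corresponds to the entropy solution, sorting to the transport-collapse step of Brenier (1984), and the gain to dissipated energy. The entropy solution with Brownian data is well understood (Sinai, 1992; Bertoin, 1998; Carraro and Duchon, 1998; Menon and Pego, 2007). Our Brownian constant for isotonization belongs to that theory and is derived here by its excursion method. The comparison for general two-sided jumps needs a different argument.

There are three main contributions.

1. We derive a generic second-order limit theorem and a distribution-free inequality between its constants. For estimators with locally independent increments, the sorted curve is closer to the truth than the isotonized curve with probability tending to one. Steepness plays no role in this ranking.
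2. We construct the asymptotically best correction among all those that never increase the $L^2$ error.
3. We apply the theory to leading estimators. The recommendation of CFG is correct for a broad class of distribution estimators and for quantile regression at high leverage. It is false for some quantile regression designs.

Section 2 gives the general results, Section 3 treats the examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Monotonization: Exact and Asymptotic Gains

### 2.1. Corrections and their gains

Let $\mathcal U$ be a compact interval, written as $[0,1]$ in this section. Let $\|\cdot\|$ be the norm of $L^2(\mathcal U)$ and $\mathcal K$ the cone of nondecreasing functions. For a curve $f$, let $f^*$ be its increasing rearrangement and $\Pi f$ its projection on $\mathcal K$. Put $V(f)=\|f-\Pi f\|^2$.

A *loss* is a convex function $\ell\in C^2(\mathbb R)$. For a target $Q$, the *gain* from replacing $f$ by $g$ is
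$$\Gamma_\ell(g)=\int_{\mathcal U}\{\ell(f-Q)-\ell(g-Q)\}\,du .$$
We drop the subscript when $\ell(v)=v^2$. Step functions are right-continuous and have finitely many steps.

For a càdlàg path $z$ with $z(0)=0$, on a bounded interval or on $[0,\infty)$, define
$$N(y)=\operatorname{Leb}\{t:z(t)\le -y\},\qquad A=\int z(t)_-\,dt=\int_0^\infty N(y)\,dy,\qquad J=\sup_{t>0}\Big\{-\frac1t\int_0^t z\Big\}.$$
Then $J\ge0$. If $J>0$, let $\tau$ be the largest $t$ attaining the supremum. Otherwise let $\tau=0$.

### 2.2. Exact formulas for the gains

Write $N_u,A_u,J_u,\tau_u$ for these functionals of $t\mapsto f(u+t)-f(u)$, $0\le t\le 1-u$. Put $e=f-Q$ and $\Delta_u(t)=Q(u+t)-Q(u)$.

**Proposition 1** (Local representation of the gains). *For a step function $f$ and a continuous $Q$,*
$$\Gamma_\ell(f^*)=\int_0^1\!\!\int_0^\infty\Big\{\ell'(e(u)-y)-\ell'\big(e(u)-y-\Delta_u(N_u(y))\big)\Big\}\,dy\,du, \tag{2.1}$$
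$$\Gamma_\ell(\Pi f)=\int_0^1\!\!\int_0^{J_u}\frac1{\tau_u}\int_0^{\tau_u}\Big\{\ell'(e(u)-y)-\ell'\big(e(u)-J_u-\Delta_u(t)\big)\Big\}\,dt\,dy\,du. \tag{2.2}$$
*For every càdlàg $f$,*
$$V(f)=\int_0^1J_u^2\,du. \tag{2.3}$$

For squared loss and a linear target of slope $m$, the two gains are $\int 2mA_u\,du$ and $\int(J_u^2+mJ_u\tau_u)\,du$. For a given curve either can be the larger.

### 2.3. Comparison under independent increments

Call a Lévy process $Z$ *regular* if $m=EZ(1)\in(0,\infty)$ and $K=\sup_t\{mt/2-Z(t)\}$ is square integrable. With the functionals evaluated at $Z$, define
$$\gamma^*(Z)=2m\,EA,\qquad \gamma^\Pi(Z)=E(J^2+mJ\tau).$$
These are the gains per unit length. Both are finite, and $\gamma^*(Z)>0$ unless $Z$ is nondecreasing.

**Proposition 2** (Sorting dominates isotonization).

1. *Every regular Lévy process satisfies $\gamma^\Pi(Z)\le\frac56\gamma^*(Z)$.*
2. *If $Z(t)=mt+\sigma B(t)$, with $B$ a standard Brownian motion, then*
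$$\gamma^*(Z)=\frac{\sigma^4}{2m^2},\qquad \gamma^\Pi(Z)=\frac{\sigma^4}{4m^2},\qquad EJ^2=\frac{\sigma^4}{12m^2}.$$

The main step is the maximal inequality $EJ^2\le\frac13E(\inf Z)^2$.

**Remark 1.** We do not know the best constant in part 1, but it is at least $2/3$. Let $Z$ jump by $+1$ at rate $1$ and by $-1$ at rate $\epsilon\to0$. Then $\gamma^*=2\epsilon/(1-\epsilon)^2$. With probability $\epsilon+o(\epsilon)$, the path equals $0$ for an exponential time $E_0$, equals $-1$ for an exponential time $E_1$, and is nonnegative afterwards. In that case $J=E_1/(E_0+E_1)$ and $J\tau=E_1$. Hence $\gamma^\Pi\ge 4\epsilon/3+o(\epsilon)$.

### 2.4. Second-order limit theory

Now let $f=\widehat Q$ be an estimator of a quantile or distribution function $Q$, and put $e_n=\widehat Q-Q$. The first assumption is the monotone case of CFG, for step function estimators.

**Assumption 1** (Global behavior). *$Q$ is continuously differentiable with derivative $q>0$ on $\mathcal U$. The estimator $\widehat Q$ is a step function. For some $a_n\to\infty$, $a_ne_n\Rightarrow G$ in $\ell^\infty(\mathcal U)$, where $G$ has continuous paths.*

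The second describes the estimator on the scale $h_n\to0$ at which it crosses. Let
$$Z_{n,u}(t)=\{\widehat Q(u+h_nt)-\widehat Q(u)\}/h_n .$$

**Assumption 2** (Local behavior).

(a) *There are Lévy processes $Z_u$ with $EZ_u(1)=q(u)$ such that, for almost every $(u,u')$, $Z_{n,u}$ and $Z_{n,u'}$ converge jointly in law in $D[0,\infty)$ to independent copies of $Z_u$ and $Z_{u'}$.*

(b) *For each $\epsilon>0$ there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that*
$$K_{n,u}=h_n^{-1}\sup_{v\ge u}\{e_n(u)-e_n(v)-\epsilon(v-u)\}$$
*satisfies $\limsup_n\operatorname{ess\,sup}_uE[K_{n,u}^3;\Omega_n]<\infty$.*

We speak of the *Gaussian case* when $Z_u(t)=q(u)t+\sigma(u)B(t)$ and $\kappa=\int\sigma^4/q^2\,du>0$.

**Proposition 3** (Limit laws of the gains). *Under Assumptions 1 and 2, $Z_u$ is regular for almost every $u$. For any loss $\ell$, with $\ell_n(v)=\ell(a_nv)$,*
$$\frac{\big(\Gamma_{\ell_n}(\widehat Q^*),\ \Gamma_{\ell_n}(\Pi\widehat Q)\big)}{(a_nh_n)^2}\ \Rightarrow\ \frac12\int_{\mathcal U}\ell''(G(u))\,\big(\gamma^*(Z_u),\ \gamma^\Pi(Z_u)\big)\,du. \tag{2.4}$$
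*Moreover, $h_n^{-2}V(\widehat Q)\to_p\int EJ(Z_u)^2\,du$.*

For squared loss the limit is deterministic; for instance, $h_n^{-2}\Gamma(\widehat Q^*)\to_p\int\gamma^*(Z_u)\,du$. In general the loss enters both coordinates through the same nonnegative weight. Proposition 2 therefore gives the following.

**Corollary 1** (Ranking of the two repairs). *Suppose also that the first coordinate of the limit in (2.4) is almost surely positive. Then*
$$\Gamma_{\ell_n}(\Pi\widehat Q)\le\{5/6+o_p(1)\}\,\Gamma_{\ell_n}(\widehat Q^*),$$
*and in the Gaussian case $\Gamma_{\ell_n}(\widehat Q^*)/\Gamma_{\ell_n}(\Pi\widehat Q)\to_p2$.*

*In particular, suppose that $Z_u$ is not monotone for a set of $u$ of positive measure, and that $P(G(u)=0)=0$ for almost every $u$. Then, for every $2\le p<\infty$,*
$$P\big(\|\widehat Q^*-Q\|_p<\|\Pi\widehat Q-Q\|_p\big)\to1 .$$

### 2.5. The best safe correction

The attraction of sorting and isotonization is that they cannot do harm. Call $g$ *safe* for $f$ if
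$$\|g-R\|\le\|f-R\|\quad\text{for every }R\in\mathcal K .$$
Let $\Gamma^{\max}$ be the supremum of $\Gamma(g)$ over safe $g$. This is the gain of an oracle that knows $Q$ but must honor the guarantee.

Given a pilot curve $\widetilde Q\in\mathcal K$, we subtract a fraction of it, isotonize, and add the fraction back:
$$g_\theta=\theta\widetilde Q+\Pi(f-\theta\widetilde Q),\qquad \hat\theta=\max\{\theta\in[0,1]:\|g_\theta\|\le\|f\|\},\qquad f^\dagger=g_{\hat\theta}.$$

**Proposition 4** (Optimal safe correction). *Let $f\in L^2$ and $Q\in\mathcal K$.*

1. *For every pilot, $f^\dagger$ is nondecreasing and safe.*
2. *$\Gamma^{\max}=\inf_{0<\theta\le1}V(f-\theta Q)/\theta$.*
3. *Let Assumption 1 hold. Take as pilot the linear interpolant of $\widehat Q^*$ on an equispaced grid of mesh $\delta_n$, where $\delta_n\to0$ and $a_n\delta_n\to\infty$. Then $\Gamma(\widehat Q^\dagger)\ge\{1-o_p(1)\}\,\Gamma^{\max}$.*

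Part 3 does not use Assumption 2. It thus covers dependent data, and quantile regression at any fixed covariate value where Assumption 1 holds. The guarantee for $f^\dagger$ is in $L^2$, whereas sorting and isotonization have it in every $L^p$.

**Corollary 2** (The proportions $4:8:9$). *Under Assumptions 1 and 2, in the Gaussian case and with the pilot above,*
$$h_n^{-2}\big(\Gamma(\Pi\widehat Q),\ \Gamma(\widehat Q^*),\ \Gamma(\widehat Q^\dagger),\ \Gamma^{\max}\big)\ \to_p\ \frac{\kappa}{16}\,(4,\ 8,\ 9,\ 9).$$

In the Gaussian case, then, sorting obtains $8/9$ of the attainable gain without any tuning, and isotonization obtains $4/9$.

## 3. Examples

In these examples the squared error is of order $h_n$ and the gains are of order $h_n^2$. The curves are computed at all indices, not on a coarse grid.

### 3.1. Probability curves

**Proposition 5** (Estimators built from weighted empirical distributions). *Let Assumption 1 hold.*

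1. *Let $(Y_i,W_i)$ be i.i.d. with $W_i\in\mathbb R^k$ bounded. On $\mathcal U$, let $Y$ have a continuous density $p$, and let the law of $W$ given $Y=u$ be weakly continuous in $u$. Put $S_n(u)=n^{-1}\sum_iW_i1\{Y_i\le u\}$ and $S=ES_n$. Suppose that*
$$\widehat Q=\varphi_n(S_n),\qquad Q=\varphi(S).$$
*Here $\varphi$ and the random maps $\varphi_n$ are $C^1$ on a neighborhood of $S(\mathcal U)$, on which $\sup|\nabla\varphi_n-\nabla\varphi|\to_p0$. Then Assumption 2 holds with $h_n=1/n$. The limit $Z_u$ is compound Poisson with rate $p(u)$, and its jumps have the law of $\nabla\varphi(S(u))^{\mathsf T}W$ given $Y=u$.*

2. *Let $b_n\to\infty$ with $b_n^2/n\to0$, and let*
$$\widehat Q(u)=\hat\lambda\, n^{-1}\sum_i(w_{ni}+r_{ni})1\{Y_{ni}\le u\},\qquad \hat\lambda\to_p1,\quad \max_i|r_{ni}|\to_p0 .$$
*Suppose that $(Y_{ni},w_{ni})$ are i.i.d. for each $n$, that $|w_{ni}|\le Cb_n$, and that the densities $p_n$ of $Y_{ni}$ are uniformly bounded on $\mathcal U$. Suppose that, uniformly in $u$ and with $\sigma$ continuous,*
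$$p_n(u)E[w_{ni}\mid Y_{ni}=u]\to q(u),\qquad b_n^{-2}p_n(u)E[w_{ni}^2\mid Y_{ni}=u]\to\sigma^2(u).$$
*Then Assumption 2 holds with $h_n=b_n^2/n$ and $Z_u(t)=q(u)t+\sigma(u)B(t)$.*

Part 1 covers distribution regression with a linear or logistic link $L$ and bounded regressors of full rank (Foresi and Peracchi, 1995). Take $W=X$ and $\varphi_n(s)=L(x^{\mathsf T}\Psi_n^{-1}(s))$, where $\Psi_n(b)=n^{-1}\sum_iX_iL(X_i^{\mathsf T}b)$.

It also covers the instrumental variable estimator of Abadie (2002) used by CFG. With binary treatment $X$ and binary instrument $T$, take
$$W=(XT,\ X(1-T)),\qquad \varphi_n(s)=\{s_1/\bar T-s_2/(1-\bar T)\}/\hat\pi ,$$
where $\hat\pi$ is the estimated first stage. If the first stage $\pi_n$ tends to zero with $n\pi_n^2\to\infty$, the same estimator has the form in part 2, with $b_n=1/\pi_n$.

For this estimator, Table 1 of CFG reports rounded $L^2$ error reductions of 1, 3 and 3 percent from sorting, against 1, 2 and 1 percent from isotonization. These figures are compatible with the factor two.

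### 3.2. Quantile regression

Let $\mathcal U\subset(0,1)$, and let $\hat\beta(u)$ be the estimator of Koenker and Bassett (1978). We break ties lexicographically and take the right-continuous version in $u$.

**Assumption 3** (Linear quantile model). *The pairs $(X_i,Y_i)$ are i.i.d., $X\in\mathbb R^k$ is bounded, and $\Sigma=EXX^{\mathsf T}$ is nonsingular. The conditional density $p(y|x)$ is bounded and Lipschitz in $y$, uniformly in $x$. For $u$ near $\mathcal U$, the conditional $u$-quantile is $X^{\mathsf T}\beta(u)$, and $\beta$ has a continuous derivative $\dot\beta$.*

Put $D(u)=E[p(X^{\mathsf T}\beta(u)|X)XX^{\mathsf T}]$. Crossing is most pronounced far from the center of the design. We let the evaluation point move away in a direction along which the covariates act as a location shift.

**Proposition 6** (The factor two at high leverage). *Let Assumption 3 hold. Let $x_n=x+b_nd$, where $d\ne0$, $d^{\mathsf T}\beta$ is constant on $\mathcal U$, and $q=x^{\mathsf T}\dot\beta>0$ on $\mathcal U$. Suppose that $b_n\to\infty$ and $b_n=o(n^{1/4})$. Subtract the constant $b_nd^{\mathsf T}\beta$ from both $x_n^{\mathsf T}\hat\beta$ and its target. Then Assumptions 1 and 2 hold in the Gaussian case, with*
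$$a_n=\sqrt n/b_n,\qquad h_n=b_n^2/n,\qquad \sigma^2(u)=d^{\mathsf T}D(u)^{-1}\Sigma D(u)^{-1}d .$$

Subtracting a constant does not affect the gains, so Corollaries 1 and 2 apply. The sequence $b_n$ may grow arbitrarily slowly.

At a fixed covariate value the local increments of quantile regression need not be independent, and the ranking can fail.

**Proposition 7** (A design that favors isotonization). *Fix an integer $c\ge3$. Let $n=4cj$ with $j$ a multiple of $10$. Let a scalar regressor take the values $0$, $1$ and $c+1$ exactly $3cj$, $(c-1)j$ and $j$ times, and let the responses be i.i.d. uniform on $[0,1]$. Let $\widehat Q$ be the linear quantile regression fit, with intercept, at the value $c+1$, on $\mathcal U=[0.45,0.55]$. There is an absolute constant $C$ such that, for all sufficiently large $j$,*
$$E\,\Gamma(\widehat Q^*)\le\frac{C}{n^2},\qquad E\,\Gamma(\Pi\widehat Q)\ge\frac{c}{Cn^2}.$$

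In this design the fit rests on one high-leverage observation for a long time and then moves quickly to the next. It crosses only during these quick moves, relative to which the target is nearly flat.

## 4. Conclusion

For targets with positive slope, the large-sample choice between sorting and isotonization is governed by the local dependence of the estimation error. Under locally independent increments sorting is better, and under locally Gaussian noise its gain is twice as large. Without such independence the ranking can be reversed, but the correction $\widehat Q^\dagger$ remains asymptotically optimal among safe corrections. The sharp constant in Proposition 2 and the comparisons in $L^1$ and $L^\infty$ are left open.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

We have
$$\Gamma_\ell(f^*)=\int\!\!\int\ell'(w-Q(u))\,\big[1\{f(u)>w\}-1\{f^*(u)>w\}\big]\,du\,dw .$$
The map $u\mapsto u+\operatorname{Leb}\{v>u:f(v)\le w\}$ translates each component of $\{f>w\}$. Up to null sets, it carries this set bijectively onto $\{f^*>w\}$. Changing variables in the second term and writing $w=f(u)-y$ gives (2.1).

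Let $f_u$ be the isotonization of the restriction of $f$ to $[u,1]$. It is the slope of the greatest convex minorant of the integral of $f$. Hence its first value is $c_u=f(u)-J_u$, and if $J_u>0$ its first constant piece has length $\tau_u$. Put
$$\Phi(u)=\int_u^1\{\ell(f-Q)-\ell(f_u-Q)\}.$$

Let $f=w$ on a step $[u_0,u_1)$. If $u_1=1$ or $w\le f_{u_1}(u_1)$, then $J_u=0$ and $\Phi$ is constant on the step. Otherwise, pooling adjacent violators shows that $f_u=c_u$ on $[u,u_1)$ and $f_u=\max(c_u,f_{u_1})$ on $[u_1,1]$, where
$$(u_1-u)(w-c_u)=\int_{u_1}^1(c_u-f_{u_1})_+ .$$
Except at finitely many $u$, differentiation gives $dc_u/du=-J_u/\tau_u$. Therefore
$$-\Phi'(u)=\ell(e(u))-\ell(e(u)-J_u)-\frac{J_u}{\tau_u}\int_0^{\tau_u}\ell'\big(e(u)-J_u-\Delta_u(t)\big)\,dt .$$
Since $\Phi$ is continuous and $\Phi(1)=0$, integration gives (2.2).

Taking $Q=0$ and squared loss gives (2.3) for step functions, because $\|f\|^2-\|\Pi f\|^2=V(f)$. Both sides of (2.3) are continuous in the supremum norm, so it extends to càdlàg functions. $\square$

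### A.2. Proof of Proposition 2

**Part 1.** Let $I=-\inf Z$. We have $I\le K$, and $Z(t)\ge0$ for $t\ge2K/m$. Also $J\tau=-\int_0^\tau Z\le A$. It therefore suffices to prove
$$EI^2\le2m\,EA,\qquad EJ^2\le\tfrac13EI^2, \tag{A.1}$$
since these give $\gamma^\Pi\le(\frac23+1)\,mEA=\frac56\gamma^*$.

Fix $\delta>0$. Consider the random walk $X_k=-Z(k\delta)$, with steps $\zeta_k$. Let $M_k=\max_{0\le i\le k}X_i$ and $M=\sup_kX_k\le I$.

*Step 1.* Let $U^+$ and $U^-$ be the renewal measures of the strict ascending and weak descending ladder heights, and put $\pi=P(M=0)$. We use three standard facts (Feller, 1971, Chapters XII and XVIII):

- $\sum_{k\ge0}P(X_k\in\cdot)=U^+*U^-$;
- $M$ has law $\pi U^+$;
- the first weak descending ladder epoch has mean $1/\pi$.

By Wald's identity the descending ladder height has mean $-m\delta/\pi$. A second use of Wald's identity gives $U^-[-v,0]\ge v\pi/(m\delta)$. Thus
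$$\delta\sum_kE(X_k)_+=\frac\delta\pi\,E\int_0^MU^-[-v,0]\,dv\ \ge\ \frac{EM^2}{2m}.$$
As $\delta\to0$, $M\to I$ and $\delta\sum_k(X_k)_+\to A$ almost surely. The latter sum is at most $2K^2/m$. Dominated convergence gives the first inequality in (A.1).

*Step 2.* Let $\mathsf N$ be an independent unit-rate Poisson process. Put
$$X(t)=X_{\mathsf N(t/\delta)},\qquad Y(t)=\frac1t\int_0^tX,\qquad J_\delta=\sup_tY(t).$$
As $\delta\to0$, $\delta\mathsf N(t/\delta)\to t$ locally uniformly, almost surely. Hence $J\le\liminf J_\delta$. By Fatou's lemma it is enough to show $EJ_\delta^2\le EM^2/3$.

Since $Y$ vanishes near zero and $Y'=(X-Y)/t$,
$$J_\delta^2\le2\int_0^\infty Y(t)_+\,\{X(t)-Y(t)\}_+\,\frac{dt}t .$$
Given $\mathsf N(t/\delta)=k$, the jump times are ordered uniform variables and the steps are exchangeable. So $(Y(t),X(t)-Y(t))$ has the law of $(X_k/2+b,\ X_k/2-b)$. Here $b=\sum_{i\le k}\zeta_i\omega_i$, and the $\omega_i$ are independent uniform variables on $[-\frac12,\frac12]$, independent of the walk. Since $\int_0^\infty P(\mathsf N(t/\delta)=k)\,dt/t=1/k$,
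$$EJ_\delta^2\le\sum_{k\ge1}\frac2k\,E\big[(X_k^2/4-b^2)_+;\ X_k>0\big]. \tag{A.2}$$

*Step 3.* Fix $k$ and, with indices taken modulo $k$, define
$$\eta_i=\min_{1\le l\le k}(\zeta_i+\zeta_{i-1}+\dots+\zeta_{i-l+1})_+ .$$
All $\eta_i$ vanish if $X_k\le0$. If $X_k>0$, extend the steps periodically in both directions. Then $\eta_i$ is the increment at step $i$ of the running maximum of the extended walk, and that maximum rises by $X_k$ in each period. Thus $0\le\eta_i\le|\zeta_i|$ and $\sum_i\eta_i=X_k$.

A sum $S$ of independent symmetric uniform variables is symmetric and unimodal. Hence $E(X_k^2/4-(v+S)^2)_+$, with the steps held fixed, is a nonincreasing function of $|v|$ (Anderson, 1955). Replacing each coefficient $|\zeta_i|$ in turn by $\eta_i$ can therefore only increase the conditional expectation in (A.2). After the replacement $|\sum_i\eta_i\omega_i|\le X_k/2$, so that expectation equals
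$$\frac{X_k^2}4-\frac1{12}\sum_i\eta_i^2 .$$
By cyclic symmetry every $\eta_i$ has the law of $\eta_k=M_k-M_{k-1}$. Consequently
$$EJ_\delta^2\le\frac12\sum_k\frac{E(X_k)_+^2}k-\frac16\sum_kE(M_k-M_{k-1})^2 .$$

By Spitzer's (1956) identity, $M$ is compound Poisson with Lévy measure $\sum_kk^{-1}P(X_k\in\cdot)$ on $(0,\infty)$. So the first sum is $\operatorname{Var}M$. For the second, write
$$M^2=\sum_k(M_k-M_{k-1})^2+2\sum_k(M_k-M_{k-1})(M-M_k).$$
On $\{M_k>M_{k-1}\}$, the variable $M-M_k$ is a copy of $M$ independent of the first $k$ steps. So the second sum is $EM^2-2(EM)^2$. We conclude that
$$EJ_\delta^2\le\tfrac13EM^2-\tfrac16(EM)^2 ,$$
which completes the proof of (A.1).

**Part 2.** Brownian scaling, with time unit $\sigma^2/m^2$ and space unit $\sigma^2/m$, reduces the claim to $m=\sigma=1$. The expected occupation density of $Z$ is then $1$ at $y>0$ and $e^{2y}$ at $y<0$. Hence $EA=1/4$ and $\gamma^*=1/2$.

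*Step 1.* Let $F(t)=\int_0^tZ$, $R(s)=F(s)-\min_{t\ge s}F(t)$, and $H=R(0)$. We argue as in Riesz's rising sun lemma. The function $R$ is locally Lipschitz, vanishes eventually, and satisfies $R'=Z1\{R>0\}$ almost everywhere. Also $R>0$ wherever $Z<0$. Thus
$$\int_0^\infty Z_+1\{R>0\}\,ds=A-H .$$
Given $Z(s)=y>0$, the event $R(s)>0$ has probability $P(J>y)$. Taking expectations,
$$\tfrac12EJ^2=\int_0^\infty yP(J>y)\,dy=\tfrac14-EH. \tag{A.3}$$

*Step 2.* Let $\alpha$ be the minimizer of $F$ and $g$ the last zero of $Z$. By time inversion $g$ is $\chi^2_1$.

Indexed by local time, the finite excursions of $Z$ from zero form a Poisson process stopped at an independent exponential time. Their intensity is Itô's measure weighted by $e^{-\text{length}/2}$, which is invariant under a change of sign. Their cumulated areas therefore form a symmetric Lévy process that is not compound Poisson. It attains its minimum at a unique time and does not jump there. The parts before and after that time are independent (Greenwood and Pitman, 1980).

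Given the areas, the excursion lengths are independent marks. Since $F$ is monotone on each excursion, $\alpha$ and $g-\alpha$ are the total lengths in the two parts, and so they are independent. Reversing the order and the signs of the excursions shows that they have the same law. Hence $E\alpha=1/2$, $\operatorname{Var}\alpha=1$, and $E\alpha^2=5/4$.

*Step 3.* Let the drift $m$ vary with $B$ fixed. The functions $H(m)$ and $J(m)^2$ are convex and tend to zero as $m\to\infty$. Their derivatives are $-\alpha(m)^2/2$ and $-J(m)\tau(m)$ almost everywhere. By scaling,
$$EH=\int_1^\infty\frac{E\alpha^2}{2m^4}\,dm=\frac5{24},\qquad EJ^2=\int_1^\infty\frac{E(J\tau)}{m^3}\,dm=\frac{E(J\tau)}2 .$$
Now (A.3) gives $EJ^2=1/12$. So $E(J\tau)=1/6$ and $\gamma^\Pi=1/4$. $\square$

### A.3. Proof of Proposition 3

**Lemma 1.** *Let $Z$ be a Lévy process. For almost every $L$, the supremum defining $J$ on $[0,L]$ is almost surely zero or attained at a single point.*

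*Proof.* Apply (2.3) to $Z(t)+\lambda t$ on $[0,L_0]$. The left side is differentiable in $\lambda$, being a squared distance to a closed convex set. Each $J_u^2$ is convex in $\lambda$. When $J_u>0$, its one-sided derivatives at $\lambda=0$ are $-J_u$ times the largest and the smallest maximizer. These must therefore agree for almost every $u$. The claim follows from stationarity of increments and Fubini's theorem, since $L_0$ is arbitrary. $\square$

*Step 1: localization.* Take $\epsilon=\min q/2$ in Assumption 2(b). Fatou's lemma gives $E\sup_t\{(q(u)-\epsilon)t-Z_u(t)\}_+^3\le C$, so $Z_u$ is regular. Moreover
$$Z_{n,u}(t)\ge\epsilon t-K_{n,u}.$$
For the path $Z_{n,u}$ we thus have $J\le K_{n,u}$, while $\tau$ and $N(y)$, $y>0$, are at most $K_{n,u}/\epsilon$. All the functionals are determined by the path up to time $K_{n,u}/\epsilon$.

Let $\rho_n(u)$ be $h_n^{-2}$ times the $u$-integrand in (2.1), (2.2) or (2.3), with squared loss. In terms of $Z_{n,u}$ it equals
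$$2\tilde qA,\qquad J^2+\tilde qJ\tau,\qquad\text{or}\qquad J^2,$$
where $\tilde q$ is an average of $q$ over points within $h_nK_{n,u}/\epsilon$ of $u$. In particular $0\le\rho_n(u)\le CK_{n,u}^2$. Let $\rho(u)$ be the same expression evaluated at $Z_u$ and $q(u)$.

*Step 2: a law of large numbers.* For paths starting at zero, Skorokhod convergence on $[0,L]$ implies convergence of $A$ and uniform convergence of the running averages. By Lemma 1, the functionals $A$, $J$ and $J\tau$ on $[0,L]$ are therefore almost surely continuous at $Z_u$, for almost every $L$. Step 1 allows us to let $L\to\infty$. So for almost every $(u,u')$, the pair $(\rho_n(u),\rho_n(u'))$ converges in law to independent copies of $\rho(u)$ and $\rho(u')$.

Fix an interval $\mathcal I$ and a level $M$. By dominated convergence, $\int_{\mathcal I}(\rho_n\wedge M)$ has mean tending to $\int_{\mathcal I}E(\rho\wedge M)$ and variance tending to zero. The remainder has expectation at most $CM^{-1/2}$ on $\Omega_n$. Hence
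$$\int_{\mathcal I}\rho_n(u)\,du\ \to_p\ \int_{\mathcal I}E\rho(u)\,du. \tag{A.4}$$
This proves the claims for squared loss and for $V$. The argument for $V$ needs only that the curve be càdlàg.

*Step 3: general losses.* If $v>u$ and $\widehat Q(v)<\widehat Q(u)$, then
$$\{\widehat Q(u)-\widehat Q(v)\}+\{Q(v)-Q(u)\}=e_n(u)-e_n(v),$$
and both terms on the left are positive. Uniformly over such pairs, this first gives $v-u=o_p(1)$. Asymptotic equicontinuity of $a_ne_n$ then shows that both terms are $o_p(1/a_n)$.

Consequently, wherever the integrands in (2.1) and (2.2) are nonzero, the arguments of $\ell_n'$ lie within $o_p(1/a_n)$ of $e_n(u)$, uniformly. The first argument always exceeds the second. By the mean value theorem, each normalized gain equals
$$\frac12\int\{\ell''(a_ne_n(u))+o_p(1)\}\,\rho_n(u)\,du ,$$
with the $o_p(1)$ uniform in $u$. Now approximate $\ell''(a_ne_n)$ by its values on a fixed fine partition, using equicontinuity, and apply (A.4). This gives (2.4). $\square$

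### A.4. Proofs of Proposition 4 and Corollary 2

For $R\in L^2$ write
$$\Gamma^R(g)=\|f-R\|^2-\|g-R\|^2=\Gamma^0(g)+2\langle g-f,R\rangle .$$
Let $\mathcal C=\{g:\langle g-f,R\rangle\ge0\text{ for all }R\in\mathcal K\}$. Since $\mathcal K$ is a cone, $g$ is safe if and only if $g\in\mathcal C$ and $\Gamma^0(g)\ge0$. By Moreau's decomposition, the point of $\mathcal C$ nearest to $R$ is $R+\Pi(f-R)$, and at this point $\Gamma^R=V(f-R)$.

In particular $g_\theta\in\mathcal C\cap\mathcal K$. Also $g_\theta$ is continuous in $\theta$, and $\Gamma^0(g_0)=V(f)\ge0$. So $\hat\theta$ exists and part 1 follows.

If $f\in\mathcal K$, then $f$ is the only safe curve and $V(f-\theta Q)\le\theta^2\|Q\|^2$, so parts 2 and 3 are trivial. Otherwise $\hat\theta>0$ and $(1-\hat\theta)\Gamma^0(f^\dagger)=0$. For every safe $g$ and $\theta\in(0,1]$,
$$\theta\,\Gamma^{\widetilde Q}(g)\le\theta\,\Gamma^{\widetilde Q}(g)+(1-\theta)\Gamma^0(g)=\Gamma^{\theta\widetilde Q}(g)\le V(f-\theta\widetilde Q).$$
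Equality holds throughout for $g=f^\dagger$ and $\theta=\hat\theta$. So $f^\dagger$ maximizes $\Gamma^{\widetilde Q}$ over the safe curves. Taking $\widetilde Q=Q$ gives part 2.

For part 3, the inequality $\|\widehat Q^*-Q\|_\infty\le\|e_n\|_\infty$ shows that $\epsilon_n=\|\widetilde Q'/q-1\|_\infty\to_p0$. Both $(1+\epsilon_n)Q-\widetilde Q$ and $\widetilde Q-(1-\epsilon_n)Q$ lie in $\mathcal K$. Therefore every safe $g$ satisfies
$$(1-\epsilon_n)\Gamma^Q(g)\le\Gamma^{\widetilde Q}(g)\le(1+\epsilon_n)\Gamma^Q(g).$$
It follows that $\Gamma(\widehat Q^\dagger)\ge\frac{1-\epsilon_n}{1+\epsilon_n}\Gamma^{\max}$. $\square$

For Corollary 2, the first two limits follow from Propositions 2 and 3. For $\theta\in[0,1)$, apply the result on $V$ to $\widehat Q-\theta Q$, whose target is $(1-\theta)Q$ and whose error is still $e_n$. This gives
$$v_n(\theta):=h_n^{-2}V(\widehat Q-\theta Q)\ \to_p\ \frac{\kappa}{12(1-\theta)^2}.$$
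Adding an element of $\mathcal K$ cannot increase $V$, so $v_n$ is nondecreasing on $[0,1]$. The convergence is therefore locally uniform on $[0,1)$. Monotonicity also shows that $v_n(\theta)/\theta$ is large near both endpoints. By Proposition 4,
$$h_n^{-2}\Gamma^{\max}\ \to_p\ \min_{0<\theta<1}\frac{\kappa}{12\,\theta(1-\theta)^2}=\frac{9\kappa}{16},$$
and $h_n^{-2}\Gamma(\widehat Q^\dagger)$ has the same limit. $\square$

### A.5. Proof of Proposition 5

**Lemma 2.** (a) *Let $\xi_i$ be independent, let $g$ be bounded, and let $F$ range over a VC class of subsets of $F_0$. If $\sum_iP(\xi_i\in F_0)\le\rho$ with $\rho\ge1$, then the supremum over $F$ of the absolute centered sum of the $g(\xi_i)1_F(\xi_i)$ has $L^r$ norm at most $C_r\sqrt\rho$, for every $r<\infty$.*

(b) *Suppose $\sup_{|w|\le\rho}|M(w)|$ has $L^r$ norm at most $C_r\sqrt\rho$ for all $\rho\ge1$. Then for every $b\ge1$,*
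$$|M(w)|\le\Lambda\, b\,(1+|w|/b^2)^{2/3}\quad\text{for all }w,$$
*where the $L^r$ norm of $\Lambda$ is bounded independently of $b$.*

*Proof.* Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) bound the norm in (a) by a constant times the $L^r$ norm of $\#\{i:\xi_i\in F_0\}^{1/2}$. This is $O(\sqrt\rho)$. For (b), apply the hypothesis with $\rho=2^lb^2$ and sum $2^{l/2-2l/3}$ over $l\ge0$. $\square$

**Part 1.** For a small fixed $\delta$ and $0\le v-u\le\delta$, with probability tending to one,
$$\widehat Q(v)-\widehat Q(u)=\chi_n^{\mathsf T}\{S_n(v)-S_n(u)\},\qquad Q(v)-Q(u)=\chi^{\mathsf T}\{S(v)-S(u)\}.$$
Here $\chi_n$ and $\chi$ are the gradients averaged along the two chords, and $\sup_{u,v}|\chi_n-\chi|\to_p0$.

The point processes $\{(n(Y_i-u),W_i)\}$ converge to marked Poisson processes, independent for distinct $u$. This gives Assumption 2(a).

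Apply Lemma 2 with $b=1$ to $M(t)=n\{(S_n-S)(u+t/n)-(S_n-S)(u)\}$. Since $S$ is Lipschitz, on events $\Omega_n$ that do not depend on $u$,
$$n\,|e_n(u+t/n)-e_n(u)|\le C\Lambda(1+t)^{2/3}+\epsilon t/2\qquad(t\le n\delta).$$
We may also require $2\|e_n\|_\infty\le\epsilon\delta$ on $\Omega_n$, so that larger $t$ do not contribute to $K_{n,u}$. Then $K_{n,u}\le C(1+\Lambda^3)$, which gives Assumption 2(b).

**Part 2.** Let $M(s)$ be the centered sum of the variables $b_n^{-1}w_{ni}1\{u<Y_{ni}\le u+s/n\}$. Apply Lemma 2 with $b=b_n$ to $M$ and to the centered number of observations in the same window. Let $\Lambda$ be the sum of the two resulting variables. On events of probability tending to one, uniformly in $u$ and $t$,
$$\big|Z_{n,u}(t)-\Delta_u(h_nt)/h_n-M(b_n^2t)/b_n\big|\le o(1)\,\{t+\Lambda(1+t)^{2/3}\}.$$
So again $K_{n,u}\le C(1+\Lambda^3)$.

By Lindeberg's theorem, the finite-dimensional laws of $M(b_n^2t)/b_n$ converge to those of $\sigma(u)B(t)$. The convergence is joint at distinct $u$, with vanishing cross-covariances. Tightness follows from Lemma 2(a) with $r=4$, applied on short time intervals. $\square$

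### A.6. Proof of Proposition 6

Differentiating the quantile restriction gives $p(X^{\mathsf T}\beta(u)|X)\,X^{\mathsf T}\dot\beta(u)=1$. Hence $D(u)$ is uniformly positive definite and $D(u)\dot\beta(u)=EX$. The process $\sqrt n(\hat\beta-\beta)$ converges in $\ell^\infty(\mathcal U)^k$ to a continuous Gaussian process (Angrist et al., 2006). This gives Assumption 1.

Let $\Omega_n$ require that $\sup_u|\hat\beta-\beta|\le n^{-3/8}b_n^{-1/2}$, that $|\bar X-EX|\le n^{-1/4}$, and that the uniform law of large numbers in Step 1 hold with error at most $n^{-1/4}$. Then $P(\Omega_n)\to1$. On $\Omega_n$ we have $\|e_n\|_\infty=o(n^{-1/4})$, so only increments of length at most $n^{-1/4}$ contribute to $K_{n,u}$.

Put $R_n(b)=\sum_iX_i1\{Y_i\le X_i^{\mathsf T}b\}$. Almost surely no fit has more than $k$ zero residuals. The first-order condition therefore gives, uniformly in $u$,
$$R_n(\hat\beta(u))=nu\bar X+O(1). \tag{A.5}$$

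*Step 1: conditioning.* Fix $u$ outside a null set, so that almost surely $\hat\beta(u)$ is the lexicographically smallest minimizer. Let $\mathcal F$ be generated by the $X_i$, by $\hat\beta(u)$, and by the signs of its residuals.

The fit $\hat\beta(u)$ interpolates $k$ observations. Given these and the regressors, whether their interpolant is the selected minimizer depends only on the signs of the other residuals. This observation underlies the exact density formula of Koenker and Bassett (1978); see also Portnoy (2012). It shows that, given $\mathcal F$, the other responses are independent. Each has its original conditional law restricted to the interval, or cell, specified by its sign.

The same holds if we condition on the fits at two fixed indices $u<u'$, in which case there are three cells. On the $\mathcal F$-measurable event that the fits are close to the truth, all cell probabilities are bounded below. We use one index to verify Assumption 2(b), with constants uniform in $u$, and two indices to verify 2(a).

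Let $M(w)$ be $R_n(\hat\beta(u)+w/n)-R_n(\hat\beta(u))$ minus its conditional mean. For $|w|\le Cn^{3/4}$, that mean is
$$\frac1n\sum_iX_iX_i^{\mathsf T}w\ p(X_i^{\mathsf T}\hat\beta(u)|X_i)\,\frac{1\{Y_i\in C_i\}}{\int_{C_i}p(y|X_i)\,dy}+O(1+n^{-1/4}|w|).$$
Here $C_i$ is the cell adjacent to $X_i^{\mathsf T}\hat\beta(u)$ on the side given by the sign of $X_i^{\mathsf T}w$.

Treat the fits and $w/|w|$ as free parameters. The summands, divided by $|w|$, are then finite sums of products of VC indicators and bounded functions Lipschitz in the parameters. They form a Donsker class, so their averages are uniformly within $O_p(n^{-1/2})$ of their expectations. The last ratio has expectation one given $X_i$. Hence on $\Omega_n$ the conditional mean is $D(u)w+O(1+n^{-1/4}|w|)$.

For $0\le s\le n^{3/4}$, put $w(s)=n\{\hat\beta(u+s/n)-\hat\beta(u)\}$ and $\xi(s)=w(s)-s\dot\beta(u)$. On $\Omega_n$, $|w(s)|\le Cn^{3/4}$. By (A.5),
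$$D(u)\xi(s)=-M(w(s))+O\big(1+n^{-1/4}(s+|w(s)|)\big). \tag{A.6}$$
Also
$$Z_{n,u}(t)=q(u)t+x_n^{\mathsf T}\xi(b_n^2t)/b_n^2. \tag{A.7}$$

*Step 2: the moment bound.* The conditional densities are bounded. By Lemma 2(a), the oscillation of $M$ over any fixed ball of radius $\rho\ge1$ has conditional $L^r$ norm $O(\sqrt\rho)$. Let $\Lambda$ be given by Lemma 2(b) with $b=b_n$.

With $s=b_n^2t$, (A.6) first gives $1+|w(s)|/b_n^2\le C(1+t+\Lambda^3)$. Substituting this back, and using $b_nn^{-1/4}\to0$,
$$|\xi(b_n^2t)|/b_n\le C\Lambda(1+t+\Lambda^3)^{2/3}+o(1)\,(1+t+\Lambda^3). \tag{A.8}$$
In the same range, $\Delta_u(h_nt)/h_n=q(u)t+o(t)$ uniformly. By (A.7), $K_{n,u}\le C(1+\Lambda^3)$ on $\Omega_n$ for large $n$. This is Assumption 2(b).

*Step 3: the local limit.* For $t\le L$, (A.8) gives $\sup_t|\xi(b_n^2t)|=O_p(b_n)$. So with high probability each pair of points $w(s)$ and $s\dot\beta(u)$ lies in one of $O(b_n)$ fixed balls of radius $O(b_n)$. By the fourth moment bound, the largest oscillation of $M$ over these balls is $O_p(b_n^{3/4})$. Thus, uniformly in $t\le L$,
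$$Z_{n,u}(t)=q(u)t-d^{\mathsf T}D(u)^{-1}M(b_n^2t\dot\beta(u))/b_n+o_p(1).$$

Since $X^{\mathsf T}\dot\beta(u)=1/p(X^{\mathsf T}\beta(u)|X)>0$, the windows defining $M(b_n^2t\dot\beta(u))$ are nested in $t$. The calculation in Step 1 shows that the conditional covariance function of $M(b_n^2t\dot\beta(u))/b_n$ tends to $\min(t,t')\Sigma$. Lindeberg's theorem and the fourth moment bound give conditional convergence to Brownian motion with this covariance.

Finally, the processes at $u$ and $u'$ involve only observations in the middle and upper cells, respectively. They are therefore conditionally independent. This proves Assumption 2(a). $\square$

### A.7. Proof of Proposition 7

Put $\nu=2cj$, $n_0=3cj$ and $n_1=(c-1)j$. Let $Y^0_{(l)}$ and $Y^1_{(l)}$ be the order statistics of the responses at regressor values $0$ and $1$.

Let $\Omega$ be the event that the three empirical distribution functions are within $\eta=10^{-3}/c$ of the uniform one. Its complement has exponentially small probability in $j$. Every basic solution interpolates two observations, so $|\widehat Q|\le c+1$ and the complement contributes negligibly.

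*Step 1: level sets.* Fix $y\in[0.4,0.6]$, and let $k$ be the number of responses at $c+1$ that do not exceed $y$. The check loss of that group has derivative $k-ju$ at $y$. By convexity, replacing this loss by its tangent at $y$ does not change the side of $y$ on which the fit at $c+1$ lies.

The fit at $c+1$ is $c+1$ times the fit at $1$ minus $c$ times the fit at $0$. After the replacement, the problem therefore separates into two sample quantile problems. Let $\nu u\notin\mathbb Z$ and $i=\lceil\nu u\rceil$. Solving the two problems gives, for almost every $y$,
$$\widehat Q(u)>y\iff H(i):=(c+1)\,Y^1_{(i-(c+1)k)}-c\,Y^0_{(i+ck)}>y. \tag{A.9}$$

Up to $O(1/j)$, the two ranks, divided by the group sizes, are
$$u+\frac{c+1}{c-1}\Big(u-\frac kj\Big)\qquad\text{and}\qquad u-\frac13\Big(u-\frac kj\Big).$$
On $\Omega$ they lie in $[0.14,0.86]$, and $H(i)-y$ has the sign of $u-y$ whenever $|u-y|\ge0.01$. Hence on $\Omega$ the curve $\widehat Q$ takes values in $[0.44,0.56]$ and equals a constant $\widehat Q_i$ on each cell of length $1/\nu$.

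Condition on the third group, with $|k/j-y|\le\eta$, and reveal the other order statistics as $i$ increases. At a stopping index $T$, the unrevealed responses are independent and uniform above the current order statistics. On an event determined at $T$ and containing $\Omega$, their intensities are within one percent of $n_1$ and $n_0$.

*Step 2: sorting.* Let $T$ be the first index in the range with $H(T)>y$, if there is one. By binomial tail bounds, except with probability $2e^{-c_1r}$, the next $r$ spacings sum to more than $2r/(3n_1)$ in group $1$ and to at most $2r/n_0$ in group $0$. Here $c_1>0$ is absolute. On this event $H(T+r)>H(T)$.

The number of pairs $i<i'$ with $H(i)>y\ge H(i')$ is at most the square of the last $r$ for which $H(T+r)\le H(T)$. Its expectation on $\Omega$ is therefore bounded by an absolute constant. By (2.1), with $Q(u)=u$,
$$\Gamma(\widehat Q^*)=\frac2{\nu^2}\int\#\{i<i':\widehat Q_i>y\ge\widehat Q_{i'}\}\,dy .$$
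This gives $E\Gamma(\widehat Q^*)\le C/n^2$.

*Step 3: isotonization.* Let $y\in[0.48,0.52]$. With probability at least $1/3$, the third group has no response in $(y,y+1/j]$. Then (A.9) holds with the same $H$ at almost all levels in that interval.

Let $T$ be the first index with $H(T)>y+1/j$. On $\Omega$ it is interior to the range. Condition on the past and on the step of group $0$. Given that the next order statistic of group $1$ exceeds the required threshold, it is the minimum of at least $0.14\,n_1$ uniform variables above that threshold. So the overshoot of $H$ has mean at most $(c+1)/(0.14\,n_1)\le15/j$. It is thus at most $30/j$ with probability at least $1/2-o(1)$.

With probability bounded below by an absolute constant, the next spacing is at most $1/\{(c+1)j\}$ in group $1$ and at least $32/(cj)$ in group $0$. Then $H(T+1)\le y$. Hence, with probability at least an absolute $p_0>0$, there is an $i$ with $\widehat Q_i\ge y+1/j$ and $\widehat Q_{i+1}\le y$.

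Let $d_i=(\widehat Q_i-\widehat Q_{i+1})_+$. The set of levels $y$ with this property has measure at most $\sum_id_i1\{d_i\ge1/j\}\le j\sum_id_i^2$. So $E[\sum_id_i^2;\Omega]\ge0.04\,p_0/j$.

On cells $i$ and $i+1$, any nondecreasing function is at squared distance at least $d_i^2/(2\nu)$ from $\widehat Q$. Each cell belongs to at most two such pairs. By (2.2) and (2.3),
$$E\,\Gamma(\Pi\widehat Q)\ge E\,V(\widehat Q)\ge\frac{0.01\,p_0}{\nu j}=\frac{0.08\,p_0\,c}{n^2}.\qquad\square$$
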